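# The Activation Determines the Depth of Dense Layers in Diagonal plus Low-Rank Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Diagonal-plus-Low-Rank (DLoR) network has weight matrices $\alpha I+UV^\top$ with update rank $r$. Chen, Li, Kim and Lavaei showed that about $n=N/r$ such layers reproduce any $N\times N$ linear map. They also showed that products of DLoR matrices need $\Omega(n)$ factors for a Gaussian target, even at fixed error. We determine how much nonlinearity improves this count. At small fixed mean-square error and unrestricted width, the optimal depth is $\Theta(n/\log n)$ for ReLU, $\Theta(n/\log^2n)$ for leaky ReLU, and $\Theta(\sqrt n)$ for the absolute value. Each rate holds for a whole class of piecewise linear activations. A separation also occurs at nearly minimal width. At rank one and error $N^{-1/10}$, leaky ReLU networks of width $(1+o(1))N$ approximate every contraction with $O(N/\log N)$ layers, which is optimal. At the same error, ReLU networks need $\Omega(N)$ layers at every width.

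## 1 Introduction

Structured weight matrices reduce the cost of a layer, but several structured layers may be needed to replace one dense layer. Chen et al. (2026) studied this exchange for DLoR matrices. Let $\kappa(W)=\min_{\gamma\ne0}\operatorname{rank}(W-\gamma I)$. Their Theorems A and B identify $\lceil\kappa(W)/r\rceil$ as the cost of factoring $W$, and of approximating an invertible $W$ uniformly by width-$N$ ReLU networks. Their Theorem D(b) shows that a Gaussian matrix still needs $\Theta(N/r)$ factors when a fixed relative Frobenius error is allowed.

Their constructions keep the activation in a linear regime, and Theorem D(b) concerns linear products only. For linear maps, Frobenius error is mean-square error on isotropic inputs. So how many layers does a *nonlinear* DLoR network need to approximate a *linear* layer in mean square?

The answer depends on the activation. In a dense network, ReLU, leaky ReLU and the absolute value simulate one another on compact sets at twice the width. In a DLoR network no increase in width makes them equivalent. Put $n=N/r$. For normalized Gaussian matrices and for the cyclic shift, the optimal depths at small fixed error are:

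| Activation | Optimal depth |
|---|---|
| identity | $\Theta(n)$ |
| ReLU, ReLU6, hard tanh | $\Theta(n/\log n)$ |
| leaky ReLU | $\Theta(n/\log^2 n)$ |
| absolute value | $\Theta(\sqrt n)$ |

We make three contributions.

- **Lower Bounds at Every Width:** We prove that these depths are necessary, with no restriction on the width or the weights (Section 3).
- **The Broadcast Coding Framework:** We treat each rank-one update as the broadcast of one real number, and construct optimal codes that single neurons can decode (Section 4).
- **Subquadratic Parameter Counts:** We approximate every contraction using $O(N^2/\log N)$ parameters with leaky ReLU, and $O(N^{3/2}\sqrt{\log N})$ with the absolute value (Section 5).

## 2 Related Work

**Depth of DLoR Networks.** The closest work is Chen et al. (2026). Its depth lower bounds concern linear products, or exact and uniform representation at width $N$, and our results are consistent with them. We know of no earlier mean-square depth bound for nonlinear DLoR networks. Our view of the architecture is a real-valued analogue of the common-bits model arising from Valiant (1977).

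**Packing Coordinates into Real Numbers.** Digit extraction and iterated tent maps are standard tools (Bartlett et al., 1998, 2019; Telgarsky, 2016). We use the encode, memorize and decode scheme of Park et al. (2021). Vardi et al. (2022a) pack a layer into one number, and Vardi et al. (2022b) obtain a square-root saving in memorization by balancing the number of blocks against their length. Elhage et al. (2022) give a small example where nonlinear compression beats linear compression. Our square-root construction follows these ideas. A single monotone neuron cannot iterate a tent map, so the other two rates need different codes. The ReLU code uses the running maximum of Hanin and Sellke (2017). The leaky ReLU code has the recursion pattern of the fast Fourier transform, and uses cancellations in the spirit of Ben-Or and Cleve (1992).

**Counting Linear Pieces.** We count sign patterns as in VC-dimension bounds (Goldberg and Jerrum, 1995; Bartlett et al., 2019). Those bounds grow with the width and do not distinguish the activations above. For monotone activations we add a halving argument modeled on parametric and time-dependent shortest paths (Gusfield, 1980; Foschini et al., 2014).

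## 3 Theoretical Limits of DLoR Networks at Arbitrary Width

A DLoR network of depth $L$, rank $r$ and width $w\ge N$ starts from $z_0=(x,0)\in\mathbb R^w$ and computes
$$z_l=\rho\big((\alpha_lI+U_lV_l^\top)z_{l-1}+b_l\big),\qquad U_l,V_l\in\mathbb R^{w\times r},$$
with $\rho$ omitted at $l=L$. Its output $F(x)$ consists of the first $N$ coordinates of $z_L$. Its *error* on $W\in\mathbb R^{N\times N}$ is
$$\Big(\tfrac1N\,\mathbb E\|F(x)-Wx\|_2^2\Big)^{1/2},\qquad x\text{ uniform on }[-1,1]^N.$$
Let $L_\rho(W,r,\epsilon)$ be the least depth at which some width gives error below $\epsilon$. Throughout, $n=N/r\ge2$. This section's results are proved in Appendix A.

**Definition 1 (Activation classes).** All activations are continuous, non-constant and piecewise linear with finitely many pieces. A non-affine activation is a *clamp* if it has exactly one non-constant piece. It is *leaky* if it is strictly monotone, and *folding* if it has a strict local extremum.

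These classes contain every non-affine activation that has two pieces, or that has no constant piece.

**Definition 2 (Mixing matrices).** A matrix $W$ is *$\theta$-mixing* if $\|W\|_2\le1$ and, for some index set $S$, the block $W_{S,S^c}$ has at least $\theta N$ singular values that are at least $\theta$.

The cyclic shift is $1/3$-mixing, with $S$ the even indices. A standard Gaussian matrix divided by $3\sqrt N$ is $1/10$-mixing with probability $1-e^{-\Omega(N)}$, with $|S|=\lfloor N/4\rfloor$. Indeed, for $m\le m'$, all singular values of an $m\times m'$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt{m'}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

Call $\tau_l=V_l^\top z_{l-1}\in\mathbb R^r$ the *broadcast* of layer $l$. Neuron $i$ evolves by
$$z_{l,i}=\rho\big(\alpha_lz_{l-1,i}+(U_l\tau_l+b_l)_i\big).\tag{1}$$
Fix $x_S$ and regard $\tau=(\tau_1,\dots,\tau_L)$ as a free variable. Then (1) defines a map $\Psi:\mathbb R^{Lr}\to\mathbb R^S$ with $F(x)_S=\Psi(\tau(x))$. The width plays no role in $\Psi$.

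**Lemma 1 (Affine pieces).** Suppose $Lr\le N$ and all $\alpha_l\ne0$. There are $P$ affine maps such that $\Psi$ agrees with one of them at each point, where
$$\log P\le C_\rho\,Lr\cdot\begin{cases}\log n&\text{if $\rho$ is a clamp},\\ \log^2n&\text{if $\rho$ is monotone},\\ L+\log n&\text{for every }\rho.\end{cases}$$

**Theorem 1 (Depth lower bounds).** There are $\epsilon_0(\theta)>0$ and $c(\rho,\theta)>0$ such that every $\theta$-mixing $W$ and every $0<\epsilon\le\epsilon_0$ satisfy $L_\rho(W,r,\epsilon)\ge c\min\{n,\Phi\}$, where
$$\Phi=\begin{cases}n&\text{if $\rho$ is affine},\\ n\log(1/\epsilon)/\log n&\text{if $\rho$ is a clamp},\\ n\log(1/\epsilon)/\log^2n&\text{if $\rho$ is monotone},\\ \sqrt{n\log(1/\epsilon)}&\text{for every }\rho.\end{cases}$$

The proof is unchanged if each $\alpha_lI$ is replaced by an arbitrary diagonal matrix.

**Remark 1 (The uniform norm).** Sublinear depth is impossible for uniform approximation on the unit ball. Suppose $Lr<\theta N$ and set $x_S=0$. Consider the unit sphere in the span of the right singular vectors from Definition 2. By the Borsuk–Ulam theorem it contains a point with $\tau(x)=\tau(-x)$. Then $F(x)_S=F(-x)_S$, so the error is at least $\theta$ at $x$ or at $-x$.

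## 4 The Broadcast Coding Framework

To match Theorem 1, we must deliver many output values with few broadcasts. Each value has to be decoded by a single neuron. The proofs are in Appendix B.

### 4.1 Programs and Input Quantization

The *bend* of ratio $a$ at threshold $t$ is
$$\sigma_{a,t}(z)=z+(1-a)\max\{t-z,0\}.$$
We allow $t=-\infty$, in which case the neuron *idles*. Say that $\rho$ *has ratio $a$* if its two slopes at some breakpoint are $s\ne0$ and $as$. A clamp has ratio $0$, a leaky activation has a ratio in $(0,1)$, and a folding activation has a ratio in $[-1,0)$. Fix such an $a$.

A *step* applies a DLoR affine map and then bends every neuron at its own threshold. All bends in a step have the same ratio, which is $a$ or, if $a\neq0$, may be $1/a$. A *program* is a sequence of steps followed by a map $z\mapsto\alpha z+b$.

**Lemma 2 (Simulation).** On a compact domain, a program with $L$ steps is computed exactly by a $\rho$-network of the same width and rank, and depth $L+1$.

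Split $[-1,1]$ at the points $t_k=-1+2k/K$. Define
$$q_i=\#\{1\le k<K:x_i\le t_k\},\qquad \hat x_i=1-(2q_i+1)/K.$$
Thus $\hat x_i$ is the center of the cell containing $x_i$. Call $x$ *good* if no coordinate lies in an interval $(t_k,t_k+\gamma)$ with $1\le k<K$. The remaining inputs have probability at most $NK\gamma$.

**Lemma 3 (Quantizer).** Let $A\in\mathbb R^{\ell\times N}$ and $0<\gamma\le c_a/K$, where $c_a>0$ depends only on $a$. A rank-one program of width $N+\ell$ maps $(x,0)$ to $(x',A\tilde q)$, where $\|x'\|_\infty\le2$, $\tilde q\in[0,K]^N$, and $\tilde q=q$ for good $x$. It has $O(K\ell+K\log(1/\gamma))$ steps. If $a>0$, then $O(K+\ell)$ steps suffice.

### 4.2 Codes for Single Neurons

**Definition 3 (Broadcast code).** A *receiver* of length $\ell$ is a map $\psi(z_0,\tau)=z_\ell$, with $\tau\in\mathbb R^\ell$, given by a scalar recursion
$$z_l=\sigma_{a_l,t_l}(z_{l-1}+u_l\tau_l)+b_l.$$
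A *code* of size $m$ and distortion $\xi$ consists of $m$ receivers that share a sequence $(a_l)$ of permitted ratios. For each $y\in[0,1]^m$ there must be a message $\tau$ with $\sum_i(\psi_i(0,\tau)-y_i)^2\le\xi^2m$.

**Theorem 2 (Broadcast codes).** For fixed $a$ and $\xi\in(0,1)$, there are codes of size $m$ and distortion $\xi$ with length

1. $O(m/\log m)$ if $a=0$;
2. $O(m/\log^2m)$ if $0<a<1$;
3. $O(\sqrt m)$ if $-1\le a<0$.

The second code rests on one observation. Broadcast $d+e$ and then $d+e'$, where $d$ is an integer and $e,e'$ are small. One neuron subtracts and obtains $e-e'$. Another first applies a monotone staircase $d+e\mapsto\nu d+e$, with $\nu>1$, and obtains $e-\nu e'$. A third reads $d$ approximately.

Two real channels therefore carry two independent reals exactly, and one integer as well. No real channel is used up, so the operation can be nested.

**Lemma 4 (Butterfly).** Let $0<a<1$, $\nu=(1+1/a)/2$ and $0<\zeta\le1/8$. Let $D\ge2$ be an integer and $\Lambda=2\nu D$. For each $k\ge0$ there are

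- a linear map $\tau=\tau(p,d)$ of *payloads* $p\in\mathbb R^{D2^k}$ and *digits* $d\in\mathbb R^{kD2^{k-1}}$, and
- receivers $\psi_j,\chi_j$ with common ratios and length at most $3D2^k$,

such that
$$\psi_j(z,\tau)=z+p_j,\qquad|\chi_j(z,\tau)-z-d_j|\le\zeta$$
whenever $|z|\le\Lambda$, $\|p\|_\infty\le\Lambda$ and all $d_j\in\{0,\dots,D-1\}$.

For arbitrary real arguments, $\|\tau\|_\infty\le\|p\|_\infty+k\|d\|_\infty$, and each receiver changes $z$ by at most $(C_aD/\zeta)^{2k}(1+\|\tau\|_\infty)$.

## 5 The Mean-Square Cost of DLoR Representations

The two preceding sections give matching bounds. The proofs are in Appendix C.

**Theorem 3 (Optimal depth).** Fix $\rho$, $\theta$ and $0<\epsilon\le\epsilon_0(\theta)$. For large $N$, uniformly over $\theta$-mixing $W$ and $1\le r\le N/\log^2N$,
$$L_\rho(W,r,\epsilon)=\begin{cases}\Theta(n)&\text{if $\rho$ is affine},\\ \Theta(n/\log n)&\text{if $\rho$ is a clamp},\\ \Theta(n/\log^2n)&\text{if $\rho$ is leaky},\\ \Theta(\sqrt n)&\text{if $\rho$ is folding}.\end{cases}$$
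The upper bounds hold for every $W$ with $\|W\|_2\le1$.

The three nonlinear upper bounds use a lookup table of exponential width. When the message is an affine function of the quantized input, the table can be removed.

**Theorem 4 (Nearly minimal width).** Let $\|W\|_2\le1$ and let $N$ be large. In each case below there is a rank-one network with error below $\epsilon$, depth $O(\ell)$, width $N+O(\ell)$, and $O(N\ell)$ parameters.

- (a) $\rho$ is leaky, $\epsilon=N^{-1/10}$, and $\ell=N/\log N$.
- (b) $\rho$ is leaky, $\epsilon$ is fixed, $W$ is a permutation matrix, and $\ell=N/\log^2N$.
- (c) $\rho(t)=|t|$, $\epsilon$ is fixed, and $\ell=\sqrt{N\log N}$.

**When can the linear count be improved?** For mixing matrices, Theorem 1 shows that the depths in (a) and (b) are optimal among all widths. The depth in (c) is optimal up to a factor $O(\sqrt{\log N})$. At the accuracy of (a), ReLU needs depth $\Omega(N)$. In that regime the construction of Chen et al. has optimal order for ReLU, even in mean square and at unbounded width. It is suboptimal for every fixed leak in $(0,1)$.

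## 6 Conclusion

We found the optimal mean-square depth of a dense layer in a DLoR network for clamps, leaky activations and folding activations. The results concern representation in exact real arithmetic. The constructions use large weights, and we make no claim about training or numerical stability. Two questions remain open: the rates for smooth activations, and whether all rates in Theorem 3 can be attained at polynomial width.

## A Proofs for Section 3

Write $R=Lr$. We use the standard bound on the faces of a hyperplane arrangement: for $H\ge R$, a family of at most $H$ affine functions on $\mathbb R^R$ takes at most
$$\sum_{j\le R}2^j\binom Hj\le(2eH/R)^R\tag{2}$$
patterns of signs $-,0,+$.

### A.1 Proof of Lemma 1

If $\rho$ is affine, then $P=1$. Otherwise let $\omega\ge1$ be its number of breakpoints. Note that $L\le n$.

*General activations.* The pre-activation of neuron $i$ at layer $l$ equals one of at most $(\omega+1)^{l-1}$ affine functions of $\tau$, according to the pieces visited earlier. Subtract every breakpoint from every such candidate. This gives at most $N(\omega+1)^L$ affine functions. On a set where their signs are fixed, induction on $l$ shows that each pre-activation is a single candidate lying in a single piece. So $\Psi$ is affine there, and (2) gives the bound.

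*Clamps.* A constant piece erases the state. The candidate is therefore determined by the last layer, if any, at which a constant piece was visited, and by which of at most two such pieces it was. There are at most $2L$ candidates per neuron and layer. The same argument applies with $H=4NL^2$.

*Monotone activations.* Let $f(z,\tau)$ be monotone in $z$, in a direction independent of $\tau$. Say that $f$ has *size* $s\ge1$ on $\Omega\subseteq\mathbb R^R$ if there are affine functions $\beta_1,\dots,\beta_s$ of $\tau$ and $g_0,\dots,g_s$ of $(z,\tau)$ such that, for $\tau\in\Omega$,
$$\beta_1\le\dots\le\beta_s,\qquad f=g_j\ \text{ when }\ \beta_j\le z\le\beta_{j+1}.$$
Here $\beta_0=-\infty$ and $\beta_{s+1}=\infty$.

Let $f'$ have size $s'$ on $\Omega$, with breakpoints $\beta'_k$. Define the affine functions $v_j(\tau)=g_j(\beta_j(\tau),\tau)$.

**Claim.** On any subset of $\Omega$ where the $ss'$ functions $v_j-\beta'_k$ have fixed signs, $f'(f(z,\tau),\tau)$ has size at most $s+s'$.

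Replacing $z$ by $-z$ if necessary, assume that $f$ is nondecreasing. Put $v_0=-\infty$ and $v_{s+1}=\infty$. Keep all the $\beta_j$. Whenever $g_j$ depends on $z$ and $v_j<\beta'_k<v_{j+1}$, insert the solution $z$ of $g_j(z,\tau)=\beta'_k(\tau)$ as a new breakpoint. It is affine in $\tau$. The intervals $(v_j,v_{j+1})$ are disjoint, so each $k$ is used at most once. The fixed signs and the order of the $\beta'_k$ determine the order of the new list. They also determine a piece of $f'$ into which each new piece is mapped. This proves the claim.

Each $\Psi_i$ is a composition of $L+1$ maps: the constant $x_i$, followed by the $L$ updates (1). Since $\alpha_l\ne0$, each has size at most $\omega$ on $\mathbb R^R$, with a dummy breakpoint for the first and last maps.

Compose adjacent pairs, for all $i$ simultaneously, over $\lceil\log_2(L+1)\rceil$ rounds. By the claim, the sizes along each chain always sum to at most $\omega(L+1)$. A round therefore splits each current set according to the signs of at most $N\omega^2(L+1)^2$ affine functions. On each final set, $\Psi_i(\tau)=g_1(\beta_1(\tau),\tau)$ is affine. By (2),
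$$\log P\le\lceil\log_2(L+1)\rceil\,R\log\frac{2eN\omega^2(L+1)^2}{R}\le C_\rho R\log^2n.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Take a network with error below $\epsilon$. By a small perturbation, assume that all $\alpha_l\ne0$. If $R>\theta N/2$ we are done, so suppose $R\le\theta N/2$.

Fix $x_S$ so that the conditional expectation of $\|F(x)-Wx\|^2$ is at most $\epsilon^2N$. Put $A=W_{S,S^c}$ and $t=\epsilon\sqrt{2N}$. By Markov's inequality and Lemma 1, with probability at least $1/2$ the vector $Ax_{S^c}$ lies within $t$ of one of $P$ fixed affine subspaces of dimension at most $R$.

Consider one such subspace $E$. Inside the span of the left singular vectors of $A$ with singular value at least $\theta$, take the vectors orthogonal to the directions of $E$. They form a space of dimension $h\ge\theta N/2$. For a standard Gaussian vector $g$, the projection of $Ag$ onto this space has covariance at least $\theta^2I$, and hence density at most $(2\pi\theta^2)^{-h/2}$. An $h$-dimensional ball of radius $t$ has volume at most $(2\pi et^2/h)^{h/2}$. Provided $4e\epsilon^2\le\theta^3$, it follows that
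$$\Pr\{\operatorname{dist}(Ag,E)\le t\}\le\Big(\frac{et^2}{\theta^2h}\Big)^{h/2}\le\Big(\frac{4e\epsilon^2}{\theta^3}\Big)^{\theta N/4}.$$

The uniform density on $[-1,1]$ is at most three times the standard Gaussian density. Therefore
$$\tfrac12\le P\,3^N(4e\epsilon^2/\theta^3)^{\theta N/4}.$$
Choose $\epsilon_0$ with $6(4e\epsilon_0/\theta^3)^{\theta/4}\le1$. Then
$$\log P\ge\tfrac{\theta}{4}N\log(1/\epsilon).$$

This is impossible for affine $\rho$, where $P=1$. For clamps and monotone activations, Lemma 1 gives the stated bounds. In general it gives $L(L+\log n)\ge cn\log(1/\epsilon)$. Since $\log n\le\sqrt n$ and $\log(1/\epsilon)\ge1$, this implies $L\ge c'\sqrt{n\log(1/\epsilon)}$. $\blacksquare$

## B Proofs for Section 4

### B.1 Proof of Lemma 2

Let $t_*$ be the breakpoint. Choose a small $h\ne0$ whose sign points to the side with slope $s$. On any given compact set,
$$\sigma_{a,t}(z)=t+\frac{\rho(t_*+h(z-t))-\rho(t_*)}{hs}.$$
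Using the other side gives ratio $1/a$ when $a\ne0$. An idle neuron uses a sufficiently negative finite $t$. One value of $h$ serves all neurons of a step, so the scalars and translations can be absorbed into the adjacent DLoR affine maps. $\blacksquare$

### B.2 Two Operations on Receivers

*Shifts.* For $t\le t'$ and $a\neq0$, put $G_{t,t'}=\sigma_{1/a,t'}\circ\sigma_{a,t}$ and $\lambda=1-1/a$. For $a=0$, put $G_{t,t'}=\sigma_{0,t'}$ and $\lambda=1$. Direct substitution gives
$$G_{t,t'}(z)=z+\lambda\min\{\max\{t'-z,0\},\,t'-t\}.\tag{3}$$
This holds for all $z$ if $a>0$, for $z\ge t$ if $a=0$, and for $z\ge2t-t'$ if $a<0$. When $a>0$, the map has slope $1/a$ on $[t,t']$ and slope $1$ elsewhere.

*Rescaling.* Write $\psi^{[c]}(z,\tau)=c\,\psi(z/c,\tau)$. For $c>0$ this is a receiver with the same ratios. If $a>0$ and all bends of $\psi$ occur within maps $G$, the same holds for $c<0$. Indeed, $c\,G_{t,t'}(z/c)$ and $G_{ct',ct}(z)$ have the same slopes, so they differ by a constant. All receivers that we construct for $a>0$ have this form.

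### B.3 Proof of Lemma 3

Take $c_a=1/(1+|\lambda|)$. For $k=1,\dots,K-1$, apply two operations to every input neuron.

1. *Prepare.* If $a>0$, do nothing. If $a=0$, apply $\sigma_{0,t_k}$. If $a<0$, apply $\sigma_{a,t_k-2^{-j}}$ for $j=0,\dots,\lceil\log_2(1/\gamma)\rceil$.
2. *Shift.* Apply $G_{t_k,t_k+\gamma}$.

We maintain the following invariant before stage $k$. A neuron with $x_i>t_k$ holds $x_i$, and every other input neuron holds a value at most $t_k$. When $a\le0$ all values are also at least $-1$, because bends only increase them.

For $a<0$, the $j$th preparatory bend maps $[t_k-2^{1-j},t_k]$ into $[t_k-2^{-j},t_k]$. So (3) applies to the shift in every case. The shift adds $\lambda\gamma\delta_{ik}$ to neuron $i$, where $\delta_{ik}\in[0,1]$. Moreover $\delta_{ik}=1$ if $x_i\le t_k$, and $\delta_{ik}=0$ if $x_i\ge t_k+\gamma$. The bound $(1+|\lambda|)\gamma\le1/K$ preserves the invariant and keeps the final values in $[-2,2]$.

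Let $z$ denote the current state of the input neurons. Subtract $Az/(\lambda\gamma)$ from the extra neurons just before each shift, and add it just after. Each reading takes $\ell$ rank-one steps. The extra neurons accumulate $A\tilde q$, where $\tilde q_i=\sum_k\delta_{ik}$. If $a>0$, consecutive readings cancel, so only the first and last are needed. $\blacksquare$

### B.4 Proof of Lemma 4

*Staircases.* Let $s_0,\dots,s_{D-1}$ have increments in $[1,\nu]$. For $d=0,\dots,D-2$ in this order, apply $G$ on a subinterval of $[d+\frac14,d+\frac34]$ of length
$$\frac{s_{d+1}-s_d-1}{1/a-1}\le\frac12.$$
After a translation, these at most $2D$ steps realize
$$d+e\longmapsto s_d+e\qquad(d\in\{0,\dots,D-1\},\ |e|\le\tfrac14).\tag{4}$$
For $s_d=\nu d$, this map moves every real number by at most $\nu D$.

*Base case.* For $k=0$ let $\tau=p$, and let $\psi_j$ add $\tau_j$. The length is $\ell_0=D$.

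*Inductive step.* Use two copies of level $k$, separated by $2D$ steps reserved for a staircase. Then $\ell_{k+1}=2\ell_k+2D$, so $\ell_k=3D2^k-2D$.

To each payload position $j$ of level $k$, assign two new payloads $p,p'$ and one new digit $d$. Set
$$\eta=\frac{\zeta(\nu-1)}{(\nu+1)\Lambda},\qquad e=\eta\,\frac{\nu p-p'}{\nu-1},\qquad e'=\eta\,\frac{p-p'}{\nu-1}.$$
Then $|e|,|e'|\le\zeta$, and
$$e-e'=\eta p,\qquad e-\nu e'=\eta p'.$$
Give position $j$ the payload $d+e$ in the first copy and $d+e'$ in the second. Both are at most $\Lambda$ in absolute value, and both are linear in the new data.

For $|z|\le\eta\Lambda\le1/8$, consider the two receivers
$$z\xrightarrow{\ \psi_j\ }z+d+e\xrightarrow{\ \text{idle}\ }z+d+e\xrightarrow{\ \psi_j^{[-1]}\ }z+\eta p,$$
$$z\xrightarrow{\ \psi_j\ }z+d+e\xrightarrow{\ (4)\ }z+\nu d+e\xrightarrow{\ \psi_j^{[-\nu]}\ }z+\eta p'.$$
The staircase applies because $|z+e|\le1/4$. The induction hypothesis applies to the second copy because the states entering it are at most $\Lambda$ in absolute value. Rescaling these two receivers by $1/\eta$ gives the new payload receivers.

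The receiver for the new digit runs $\psi_j$ on the first copy and then idles. It returns $z+d+e$, as required. Each copy also carries its own digits, whose receivers idle outside that copy. The number of digits becomes
$$2\cdot kD2^{k-1}+D2^k=(k+1)D2^k.$$

*Growth bounds.* For arbitrary real data, $|e|,|e'|\le\max\{|p|,|p'|\}$. This gives the bound on $\|\tau\|_\infty$ by induction. Suppose that level-$k$ receivers move $z$ by at most $\Gamma_k(1+\|\tau\|_\infty)$. We may take $\Gamma_0=1$ and
$$\Gamma_{k+1}=\eta^{-1}\big((1+\nu)\Gamma_k+\nu D\big)\le(C_aD/\zeta)^2\,\Gamma_k.\qquad\blacksquare$$

### B.5 Proof of Theorem 2

It suffices to consider large $m$.

**Case $a=0$.** Round the target to multiples of $1/Q$, where $Q=\lceil2/\xi\rceil$. Put
$$\delta=\frac{\xi^2}{4(Q+1)},\qquad k=\Big\lfloor\frac{\log m}{4\log(2/\delta)}\Big\rfloor,\qquad J=\lceil m/k\rceil.$$
The code has $2J$ rounds. Each round has its own disjoint $k$-element sets of receivers $A_1,\dots,A_{\lfloor\sqrt m\rfloor}$.

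In a round, the sender chooses an index $g_*$ and a value $v\in[0,1]$. It broadcasts the pair $(v-g_*^2,\,g_*)$ twice. The number $\phi_g=v-(g-g_*)^2$ is an affine function of this pair. A receiver in $A_g$ subtracts $\phi_g$, bends at $0$, and adds $\phi_g$ back. In four steps it has replaced $z$ by $\max\{z,\phi_g\}$. Receivers outside these sets idle. States are nonnegative between rounds, so only $A_{g_*}$ is affected.

Call a receiver *pending* if it does not hold its rounded target. While more than $\xi^2m/4$ are pending, choose a value $v$ that is the target of at least $\delta m$ of them. If some $A_g$ consists entirely of those receivers, raise it from $0$ to $v$. Otherwise declare a failure and send the value $0$, which changes nothing. Once at most $\xi^2m/4$ are pending, send $0$ in all remaining rounds. The distortion is then at most $1/(2Q)+\xi/2\le\xi$.

It remains to choose sets that work for all targets. Choose them uniformly at random, independently across rounds, and fix a rounded target. Given all earlier choices, each $A_g$ lies in the relevant set of receivers with probability at least
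$$\Big(\frac{\delta m-k\sqrt m}{m}\Big)^k\ge(\delta/2)^k\ge m^{-1/4}.$$
A round therefore fails with conditional probability at most $\exp(-m^{1/4}/2)$. If too many receivers remain pending at the end, at least $J$ rounds have failed. This has probability at most
$$4^J\exp(-Jm^{1/4}/2)<(Q+1)^{-m}.$$
A union bound over the rounded targets gives the required sets. The length is $8J=O(m/\log m)$.

**Case $0<a<1$.** Round the target to multiples of $1/(Q-1)$, where $Q=\lceil1/\xi\rceil+1$. Apply Lemma 4 with $D=2^k$ and zero payloads. Pack $\lfloor\log_QD\rfloor$ rounded values into each digit in base $Q$. Each desired value is then $\phi(d_j)$ for a known function $\phi:\{0,\dots,D-1\}\to[0,1]$.

Send the message twice, with $2D$ steps in between. Put $\mu=(\nu+1)/2$ and $\beta=(\nu-1)/2$. The sequence $s_d=\mu d+\beta\phi(d)$ has increments in $[1,\nu]$. The receiver runs $\chi_j$ on the first message, applies the staircase (4) for this sequence, and runs $\chi_j^{[-\mu]}$ on the second message. The state entering the last part is at most $\mu D$ in absolute value, so Lemma 4 applies.

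The result lies within $(1+\mu)\zeta$ of $\beta\phi(d_j)$. Rescale by $1/\beta$, and choose $\zeta$ with $(1+\mu)\zeta/\beta\le\xi/2$. The distortion is then at most $\xi$.

The code has length at most $8\cdot4^k$ and size $\frac k2\,4^k\lfloor k/\log_2Q\rfloor$. The least $k$ for which the size reaches $m$ gives length $O(m/\log^2m)$.

**Case $a<0$.** Put $t=1/(1+|a|)$, $s=1+1/|a|$, and $T(z)=s(\sigma_{a,t}(z)-t)$. The map $T$ sends each of $[0,t]$ and $[t,1]$ linearly onto $[0,1]$, with slope at least $1+|a|$ in absolute value.

Choose an integer $h$ with $(1+|a|)^{-h}\le\xi$. Then $[0,1]$ is covered by intervals of length at most $\xi$, each mapped onto $[0,1]$ by $T^h$. Given $y_0,\dots,y_{B-1}\in[0,1]$, taking successive preimages yields $\tau\in[0,1]$ with $|T^{jh}(\tau)-y_j|\le\xi$ for every $j$.

Since $s\,\sigma_{a,t}(z)=\sigma_{a,st}(sz)$, a receiver computes $T^{jh}(\tau)$ by reading $s^{jh}\tau$ and applying $jh$ bends and translations. Split the receivers into blocks of size at most $B=\lceil\sqrt m\rceil$. Broadcast one number per block, and then decode all blocks simultaneously. The length is at most $\lceil m/B\rceil+hB=O(\sqrt m)$. $\blacksquare$

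## C Proofs for Section 5

The coordinates of $\hat x$ are independent, symmetric and bounded by $1$. Also $\|W(x-\hat x)\|\le\sqrt N/K$.

### C.1 Proof of Theorem 3

The lower bounds follow from Theorem 1. The affine upper bound follows from Theorem A of Chen et al. (2026), by which every $N\times N$ matrix is a product of at most $\lceil N/r\rceil$ DLoR factors. We prove the other three upper bounds together.

*Messages.* Take $K=\lceil4/\epsilon\rceil$ and $H=8/\epsilon$. Each coordinate of $W\hat x$ has fourth moment at most $3$. Clipping the coordinates to $[-H,H]$ therefore causes error at most $\sqrt3/H<\epsilon/4$.

Split the outputs into $r$ groups of size at most $m=\lceil n\rceil$. For each group use the code of Theorem 2 with size $m$ and distortion $\epsilon/(12H)$, followed by $z\mapsto2Hz-H$. Let $\ell$ be its length. Since $rm\le2N$, decoding adds error at most $\epsilon/4$.

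Thus each $q\in\{0,\dots,K-1\}^N$ has a message $\tau(q)\in\mathbb R^{r\ell}$ whose decoded output $y(q)$ satisfies $\|y(q)\|\le2\sqrt N$. The map $x\mapsto y(q(x))$ has error at most $3\epsilon/4$.

*Encoding.* Apply Lemma 3 with the single row $A=(1,K,\dots,K^{N-1})$ and $\gamma=c\epsilon^2/(NK)$, for a small constant $c$. In $O(\log N)$ steps this produces a scalar $s$. For good inputs, $s$ is the integer $Aq$, which determines $q$.

*Table.* Let $g:\mathbb R\to\mathbb R^{r\ell}$ be continuous and piecewise linear with $g(Aq)=\tau(q)$. Take $g$ locally constant except on one short interpolation interval between each two consecutive values of $Aq$. Since $a\ne1$, every coordinate of $g(s)$ is an affine function of $s$ and the numbers $\sigma_{a,t}(s)$, where $t$ ranges over the breakpoints of $g$.

One rank-one step with $\alpha=0$ stores all these numbers in extra neurons and resets the first $N$ neurons to zero. In each of the next $\ell$ steps we take $\alpha=1$ and let the extra neurons idle. Each of the $r$ rank-one terms reads one coordinate of $g(s)$ and feeds it to one group of receivers.

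*Error.* Good inputs give the output $y(q(x))$. Any other input whose $s$ avoids the interpolation intervals gives some $y(q')$. Such inputs contribute at most $9c\epsilon^2$ to the squared error.

On the intervals, $g$ stays in the convex hull of the messages. So the output is bounded independently of how the intervals are chosen. Shrinking them around points that are not atoms of the law of $s$ makes their contribution arbitrarily small. For small $c$, the total error is below $\epsilon$.

By Lemma 2 the depth is $O(\ell+\log N)$. The second term is absorbed in each stated rate, because $\log N\le\sqrt n$. $\blacksquare$

### C.2 Proof of Theorem 4

A rank-one layer of width $w$ has $3w+1$ parameters, so it suffices to bound depth and width. Given $J$, let $\widetilde W$ be $JW$ with its entries rounded to integers. Independence gives
$$\tfrac1N\mathbb E\|(\widetilde W/J-W)\hat x\|^2\le\tfrac1N\|\widetilde W/J-W\|_F^2\le N/(4J^2).\tag{5}$$
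The vector $K\hat x=(K-1)\mathbf 1-2q$ is integral and affine in $q$.

**(a)** Take
$$K=\lceil4N^{0.1}\rceil,\qquad J=\lceil2N^{0.6}\rceil,\qquad D=2\lceil N^{0.8}\rceil,\qquad d=\widetilde WK\hat x+\tfrac D2\mathbf 1.$$
By (5), the estimate $(d-\frac D2\mathbf 1)/(JK)$ has error at most $\epsilon/2$. The rows of $\widetilde W$ have norm at most $2J$. By Hoeffding's inequality, all entries of $d$ lie in $\{0,\dots,D-1\}$ except with probability $\exp(-\Omega(N^{0.2}))$.

Use Lemma 4 with $\zeta=1/8$ and the least $k$ such that $kD2^{k-1}\ge N$, setting unused digits to zero. Then $k=\Theta(\log N)$ and the length is $O(N/\log N)$. The message $\tau(0,d)$ is affine in $q$. Lemma 3 with $\gamma=e^{-N}$ therefore stores it in $O(N/\log N)$ extra neurons, using $O(N/\log N)$ steps.

Broadcast the stored numbers one at a time, while neuron $i$ runs $\chi_i$ from its current state $x'_i$. Since $|x'_i|\le2\le\Lambda$, it ends within $3$ of $d_i$. Subtract $D/2$ and divide by $JK$. The additional error is at most $3/(JK)=o(\epsilon)$.

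The inputs that are not good, or that give a digit out of range, have probability $\exp(-\Omega(N^{0.2}))$. By the growth bounds of Lemma 4, the outputs are at most $\exp(O(\log^2N))$ on every input. So these inputs contribute $o(\epsilon^2)$ to the squared error.

**(b)** Take $K=\lceil4/\epsilon\rceil$. Use the second code of Appendix B.5 with $Q=K$ and targets $Wq/(K-1)$. No rounding is needed, and the message is linear in $q$. Lemma 3 stores it using $O(N/\log^2N)$ steps and extra neurons. With $\zeta$ a small constant, the receivers and a final affine map recover $W\hat x$ to within $\epsilon/4$ in each coordinate.

The receivers start from $x'_i$ rather than $0$. Rescale them by a large $c$, and divide the output by $c$. The effective initial states are $x'_i/c$, whose influence vanishes by continuity as $c\to\infty$. The outputs are bounded independently of $\gamma$, and the depth does not depend on $\gamma$. A small enough $\gamma$ therefore gives error below $\epsilon$.

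**(c)** Here $a=-1$. Take $K=\lceil4/\epsilon\rceil$ and $J=N$, and put
$$d=\widetilde W\big((K-1)\mathbf 1-2\tilde q\big)+\tfrac D8\mathbf 1.$$
Choose $D=2^h\ge8$, of size $N^{O(1)}$, so that $d\in[0,D/4]^N$ for all $\tilde q\in[0,K]^N$. Split the outputs into blocks of size at most $B=\lceil\sqrt{N/\log N}\rceil$. For each block, with entries indexed from $1$, Lemma 3 stores
$$\tau=\sum_jd_jD^{-j}\in[0,\tfrac12].$$
For good inputs $d$ is integral, and so
$$d_j\le D\operatorname{dist}(D^{j-1}\tau,\mathbb Z)\le d_j+\tfrac12.$$

The map $T$ of Appendix B.5 is now $T(z)=|2z-1|$. Induction gives $T^i(1-2\tau)=1-2\operatorname{dist}(2^i\tau,\mathbb Z)$. Taking $i=h(j-1)$, the receivers recover every $d_j$ to within $1/2$, up to a common affine map, in $\lceil N/B\rceil+hB$ steps. Remove the influence of their initial states as in (b). Finally subtract $D/8$ and divide by $JK$. By (5), good inputs contribute error at most $\epsilon/4+o(1)$.

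The outputs are $N^{O(1)}$ on all inputs. Taking $\gamma=N^{-C}$ with $C$ a large constant makes the remaining inputs negligible. The depth is $O(N/B+B\log N)=O(\sqrt{N\log N})$, and there are $\lceil N/B\rceil$ extra neurons. $\blacksquare$
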